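# THE INVERSE PROBLEM FOR SCALAR LINEAR CONVEX STOCHASTIC CONTROL WITH SYMMETRIC UNIMODAL NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar linear system with open loop coefficient $a$ is driven by i.i.d. integrable noise with a bounded, symmetric, unimodal density. The feedbacks that occur as selectors of the discounted ($\beta<1$) or average cost ($\beta=1$) Bellman equation, for some even strictly convex costs, are characterized. For log-concave noise and $|a|\ne1$ they are exactly the monotone feedbacks whose closed loop forgets its initial state at a rate summable with weights $(\beta|a|)^t$. In general an integrability condition and a growth condition are added. Each such feedback is optimal for any prescribed Lipschitz state cost in this class and a suitable control cost. With log-concave noise, the long run exponential functional has no selectors beyond those of the average cost problem. In contrast, if $|a|\ge1$ and the noise has an exponential moment, every monotone feedback with a bounded closed loop map becomes optimal for some exponential functional after a change of the noise law that is arbitrarily small in total variation.

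2020 *Mathematics Subject Classification*: Primary: 93E20; Secondary: 49N45, 60J05.

*Key words and phrases*: inverse optimal control; convex costs; Bellman equations; rate of ergodicity; risk sensitive control.

**1. Introduction.** Consider the scalar system

$$x_{n+1}=ax_n+bu_n+cW_{n+1},\tag{1}$$

where $a,b,c$ are nonzero constants and the $W_n$ are i.i.d. and symmetric. The running cost is $f(x_n)+g(u_n)$, with $f$ and $g$ even and strictly convex. Duncan, Pasik-Duncan and Stettner [4] studied the Bellman equations of this model for additive and exponential functionals, and located the optimal control between $0$ and $-ax/b$. This paper asks the converse question. Which feedbacks actually occur as $f$ and $g$ vary, and does the exponential functional produce any that the additive one does not?

For linear feedbacks and quadratic costs the question goes back to Kalman [8]. For (1) with discount factor $\beta$ and $\beta|a|\ge1$, his condition takes the form $0<\beta a\theta<1$, where $\theta$ is the closed loop coefficient. This is related to the reflection of unstable poles by expensive control [9]. Deterministic nonlinear systems with a quadratic control cost were treated in [13]. For deterministic growth models with general concave objectives it is shown in [1] and [11] that very large classes of maps are optimal policies, and [11] characterizes the pairs formed by a policy and a value function. The inverse Merton problem is solved in [7] and [3] by a differential equation that the strategies must satisfy. More recent work concerns recovery and identifiability of costs ([2], [14], [16]), construction of systems with a prescribed value function [15], and nonquadratic costs whose cost to go is quadratic [6]. Reading a cost off the first order condition, as is done below, is a standard device in this literature. A criterion for nonlinear feedbacks in (1) that involves no unknown cost or value function does not appear to have been given.

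Such a criterion is obtained here for integrable noise with a bounded unimodal density. In Theorem 3.2 the role of $\theta$ is taken by the rate at which the closed loop Markov chain forgets its initial state. One consequence is that for $|a|>1$ the closed loop of every average cost selector approaches its invariant law at rate $o(|a|^{-t})$, whatever the costs are. Theorem 5.1 shows that for log-concave noise every selector of the long run exponential problem is average cost optimal for the same state cost and a control cost that is no larger on the controls used. An observational equivalence of a similar kind was found for a linear quadratic Gaussian model in [5]. Theorem 6.1 and Corollary 6.2 show that rare large disturbances can destroy both the equivalence and the rate of convergence.

**2. Bellman equations and their selectors.** By rescaling assume $b=c=1$. If $a<0$, multiply $x_n$, $-u_n$ and $W_n$ by $(-1)^n$. Thus $a>0$ from now on. Let $W=W_1$. The following is assumed throughout.

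**(A)** $E|W|<\infty$, and $W$ has a bounded even density $q$ that is nonincreasing on $[0,\infty)$.

Some results also use

**(LC)** $q$ is log-concave.

Under (LC), $Ee^{s|W|}<\infty$ for some $s>0$.

Let $\mathcal V$ be the set of even convex functions $\mathbb R\to\mathbb R$ vanishing at $0$, and let $\mathcal C$ consist of its strictly convex members. Relations between derivatives are understood almost everywhere. For even functions, $v\preceq w$ means that $w-v$ is nondecreasing on $[0,\infty)$.

For $f,g\in\mathcal C$ put $c_t=f(x_t)+g(u_t)$. The functionals to be minimized over adapted strategies are

$$J^\beta=E_x\sum_{t=0}^\infty\beta^tc_t\quad(0<\beta<1),\qquad J^1=\limsup_{n\to\infty}\frac1nE_x\sum_{t<n}c_t,\qquad J^e=\limsup_{n\to\infty}\frac1n\ln E_x\exp\sum_{t<n}c_t .$$

In $J^e$ the positive risk parameter is absorbed in the costs. A strategy is *optimal* if it attains a finite minimum for every initial state. Define

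$$R_\beta w(z)=\beta Ew(z+W)\quad(0<\beta\le1),\qquad R_ew(z)=\ln Ee^{w(z+W)}.$$

Let $R$ be one of these operators, with the convention $\beta=1$ when $R=R_e$. Let $\mathcal D$ be the set of $w\in\mathcal V$ for which $Rw$ is finite everywhere. The Bellman equations (28), (29) and (53) of [4] then have the common form

$$w(x)+\lambda=Tw(x):=f(x)+\min_z\,[\,g(ax-z)+Rw(z)\,].\tag{2}$$

A *solution* is a function $w\in\mathcal D$ satisfying (2). Necessarily $\lambda=Rw(0)$.

A feedback is written $u_n=-k(x_n)$. Its *closed loop map* is $\phi(x)=ax-k(x)$, so that

$$x_{n+1}=\phi(x_n)+W_{n+1}.\tag{3}$$

The feedback is a *selector* if $\phi(x)$ attains the minimum in (2) for all $x$, for some solution $w$. It is *monotone* if $k$ is odd and nondecreasing and $\phi$ is strictly increasing. Both functions are then Lipschitz continuous.

For $y,z>0$ put $\Delta(z,y)=q(y-z)-q(y+z)$. By (A), $\Delta\ge0$.

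LEMMA 2.1. *For $w\in\mathcal D$ the function $Rw$ is even, convex and continuously differentiable, and it is strictly convex if $w$ is. For $z>0$,*

$$(R_\beta w)'(z)=\beta\int_0^\infty w'(y)\Delta(z,y)\,dy,\qquad (R_ew)'(z)=\frac{\int_0^\infty w'(y)e^{w(y)}\Delta(z,y)\,dy}{Ee^{w(z+W)}}.\tag{4}$$

*Proof.* Evenness and (strict) convexity follow from the symmetry of $W$ and, for $R_e$, from Hölder's inequality, as in [4, Lemmas 2.1 and 6.1]. Let $h$ be $w$ or $e^w$, according to the case. By convexity, the difference quotients of $h$ at $z+W$ with step at most $1$ lie between those with steps $\pm1$, which are integrable. Since $h$ is almost surely differentiable at $z+W$, differentiation under the expectation is allowed. Oddness of $h'$ gives (4). Finally, a differentiable convex function has a continuous derivative. ■

LEMMA 2.2. *Let $R=R_\beta$, or let $R=R_e$ and assume* (LC). *If $v\in\mathcal V$, $w\in\mathcal D$ and $v\preceq w$, then $v\in\mathcal D$ and $Rv\preceq Rw$. In the second case also $R_1w\preceq R_ew$.*

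*Proof.* Since $0\le v\le w$, we have $v\in\mathcal D$. For $R_\beta$ the assertion follows from (4).

For $R_e$ fix $z>0$. The law $\nu$ of $|z+W|$ has density $q(y-z)+q(y+z)$ and is carried by the interval $\{y>0:q(y-z)>0\}$. By (LC) the ratio $q(y+z)/q(y-z)$ is nonincreasing on this interval. Hence
$$h(y)=\frac{\Delta(z,y)}{q(y-z)+q(y+z)}$$
is nonnegative and nondecreasing there. Let $\nu_w$ be the probability measure proportional to $e^w\nu$. Then

$$(R_ew)'(z)=\int w'h\,d\nu_w\ge\int v'h\,d\nu_w\ge\int v'h\,d\nu_v=(R_ev)'(z).$$

The second inequality is Chebyshev's inequality for the nondecreasing functions $v'h$ and $e^{w-v}$ under $\nu_v$. In the same way $\int w'h\,d\nu_w\ge\int w'h\,d\nu=(R_1w)'(z)$. ■

The next lemma records scalar properties of proximal type maps (compare [12]).

LEMMA 2.3. *Let $g\in\mathcal C$, let $F$ be even, convex and differentiable, and put*
$$H(x)=\min_z[g(ax-z)+F(z)].$$
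*The minimizer $\phi(x)$ is unique, lies between $0$ and $ax$, and is characterized by $F'(\phi(x))\in\partial g(k(x))$, where $k(x)=ax-\phi(x)$. The function $H$ is even and convex, with $H'=aF'\circ\phi$. If $F$ is strictly convex, then $k$ is a monotone feedback. If $F_1\preceq F_2$, then $\phi_1\ge\phi_2$ on $[0,\infty)$ and $H_1\preceq H_2$.*

*Proof.* The minimized function is strictly convex and coercive, and its two terms are minimal at $ax$ and at $0$. This gives the assertions on the minimizer, which is odd by uniqueness. Partial minimization preserves convexity and evenness. The convex function $H$ is touched from above at $x$ by the differentiable function $y\mapsto g(k(x))+F(\phi(x)+a(y-x))$, which gives the formula for $H'$.

Strict convexity of $g$ means that its subgradients at a larger point are strictly larger. Let $x<y$. If $\phi(y)\le\phi(x)$, then $k(y)>k(x)$ and so $F'(\phi(y))>F'(\phi(x))$, which is impossible. Thus $\phi$ is strictly increasing. If $F$ is strictly convex, then $F'(\phi(y))>F'(\phi(x))$, which forces $k(y)\ge k(x)$.

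For the comparison fix $x\ge0$. If $\phi_1<\phi_2$, then $k_1>k_2$ and
$$F_1'(\phi_1)>F_2'(\phi_2)\ge F_1'(\phi_2)\ge F_1'(\phi_1),$$
a contradiction. If $\phi_1>\phi_2$, then $k_1<k_2$ and $F_1'(\phi_1)<F_2'(\phi_2)$. If $\phi_1=\phi_2$, then $F_1'(\phi_1)\le F_2'(\phi_2)$ by assumption. Hence $H_1'(x)\le H_2'(x)$. ■

Every solution $w$ of (2) is strictly convex because $f$ is. Therefore its selector is monotone, and

$$w'=f'+ap,\qquad\text{where } p:=(Rw)'\circ\phi\ \text{ satisfies }\ p(x)\in\partial g(k(x)).\tag{5}$$

PROPOSITION 2.4. *Let $R=R_\beta$, or let $R=R_e$ and assume* (LC). *Let $f,g\in\mathcal C$. Suppose that* (2) *has a solution, or that $f+g(a\,\cdot)\in\mathcal D$. Then* (2) *has a least solution with respect to $\preceq$, and its selector is optimal.*

*Proof.* Put $v_0=0$ and $v_{n+1}=Tv_n-Rv_n(0)$. The choice $z=0$ gives $v_{n+1}\le f+g(a\,\cdot)$. By Lemmas 2.2 and 2.3 and induction, $v_n\preceq w$ for every solution $w$. Under either hypothesis the sequence is therefore well defined and bounded by a member of $\mathcal D$. The same lemmas give $v_n\preceq v_{n+1}$.

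Let $v\in\mathcal D$ be the limit. By monotone convergence and Dini's theorem, $Rv_n\to Rv$ locally uniformly. All minimizers lie between $0$ and $ax$, so $v$ solves (2) with $\lambda=\lim Rv_n(0)$. It is the least solution.

By dynamic programming the minimal $n$-step cost is $T^n0=v_n+\alpha_n$, where $\alpha_0=0$ and $\alpha_{n+1}=\beta\alpha_n+Rv_n(0)$. If $\beta<1$, then $\alpha_n\to\lambda/(1-\beta)$, so every strategy costs at least $v(x)+\lambda/(1-\beta)$. If $\beta=1$, then $\alpha_n/n\to\lambda$, so every strategy costs at least $\lambda$. On the other hand, iterating (2) along the selector and using $v\ge0$ bounds its $n$-step cost by $v(x)+\lambda\sum_{t<n}\beta^t$. Thus the selector attains the lower bound. ■

The following proposition constructs a control cost from a feedback.

PROPOSITION 2.5. *Let $k$ be monotone, $f\in\mathcal C$ and $\bar w\in\mathcal D$. Suppose that*

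$$\bar w'\ge f'+a\,(R\bar w)'\circ\phi\quad\text{on }(0,\infty),\tag{6}$$

*and that $(R\bar w)'\circ\phi$ is bounded if $k$ is bounded.*

(i) *If equality holds in* (6), *then there is $g\in\mathcal C$ for which $\bar w$ solves* (2) *with selector $k$.*

(ii) *Let $R=R_\beta$, or let $R=R_e$ and assume* (LC). *Then there is $g\in\mathcal C$ for which $k$ is the selector of the least solution $w$ of* (2), *and $w\preceq\bar w$. In particular $k$ is optimal.*

*Proof.* (i) Equality in (6) makes $\bar w$ strictly convex. Hence $p=(R\bar w)'\circ\phi$ is odd, continuous and strictly increasing. Let $\bar k=\sup k\in[0,\infty]$. Define an even function $g$ by $g(0)=0$ and

$$g'(u)=\sup\{p(x):x\ge0,\ k(x)\le u\}+(u-\bar k)^+,\qquad u\ge0.\tag{7}$$

For $u<\bar k$ the set of $x$ in (7) is a compact interval whose right endpoint increases strictly with $u$. For $u\ge\bar k$ the supremum equals $\sup p$, which is then finite by assumption. Thus $g\in\mathcal C$.

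For $x\ge0$ we have $g'(u)\le p(x)$ when $u<k(x)$, and $g'(u)\ge p(x)$ when $u>k(x)$. Hence $p(x)\in\partial g(k(x))$, and by symmetry this holds for all $x$. By Lemma 2.3, $\phi(x)$ attains the minimum in $T\bar w(x)$, and $(T\bar w)'=f'+ap=\bar w'$. This is (2).

(ii) For $v\in\mathcal D$ define

$$Sv(x)=f(x)+a\int_0^{|x|}(Rv)'(\phi(y))\,dy .$$

Then $Sv\in\mathcal C$. The map $S$ preserves $\preceq$ by Lemma 2.2, and $S\bar w\preceq\bar w$ by (6). Consequently $w_n=S^n0$ increases with respect to $\preceq$ to some $w\preceq\bar w$. The differentiable convex functions $Rw_n$ converge to the differentiable function $Rw$, so $(Rw_n)'$ increases to $(Rw)'$ on $(0,\infty)$. Therefore $Sw=w$. The construction also shows that

$$w\preceq v\quad\text{whenever } v\in\mathcal D\text{ and }Sv\preceq v.\tag{8}$$

Since $Rw\preceq R\bar w$, part (i) applies to $w$ and provides $g$. Let $v$ be the least solution of (2) for $f$ and this $g$, and let $\psi$ be its closed loop map. Since $v\preceq w$, Lemmas 2.2 and 2.3 give $\psi\ge\phi$ on $[0,\infty)$. Thus on $(0,\infty)$

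$$v'=f'+a(Rv)'\circ\psi\ge f'+a(Rv)'\circ\phi .$$

By (8), $w\preceq v$, and so $w=v$. Proposition 2.4 gives optimality. ■

REMARK 2.6. For $\beta<1$ the optimal strategy is unique by strict convexity. Under the hypotheses of Proposition 2.4 an optimal feedback is therefore a selector. A long run functional need not determine the feedback on transient states, which is why the necessary conditions below are stated for selectors.

**3. Discounted and average cost per unit time problems.** Fix $\beta\in(0,1]$ and put $r=\beta a$. For a monotone feedback and $x\ge0$ let

$$d_t(x)=\sup\big\{|P_y(x_t\le s)-P_{y'}(x_t\le s)|:\ |y|,|y'|\le x,\ s\in\mathbb R\big\},$$

where $(x_t)$ follows (3). This is the largest Kolmogorov distance at time $t$ between two closed loop processes started in $[-x,x]$. It is nondecreasing in $x$ and involves no costs. Define

$$m(x)=\sum_{t=0}^\infty r^td_t(x),\qquad M(x)=\int_0^{|x|}m(y)\,dy.\tag{9}$$

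For functions on $(0,\infty)$ let

$$Kh(x)=\int_0^\infty h(y)\Delta(\phi(x),y)\,dy .$$

This positive operator describes the chain killed upon meeting its mirror image. It is a discrete time form of the reflection coupling of [10].

LEMMA 3.1. *For a monotone feedback and $x>0$,*

$$d_t(x)=E_x\operatorname{sgn}x_t=K^t1(x)\ \ge\ P\big(|x+W|<\phi(x)\big)^t.\tag{10}$$

*In particular $m=1+rKm$ on $(0,\infty)$.*

*Proof.* For fixed noise, $x_t$ is an increasing function of $x_0$. Together with symmetry this gives

$$d_t(x)=\sup_s\,[P_x(x_t>s)-P_{-x}(x_t>s)]=\sup_sE_xh_s(x_t),\qquad h_s=1_{(s,\infty)}-1_{(-\infty,-s)}.$$

The transition operator of (3) maps bounded odd functions to bounded odd functions, and it acts on their restrictions to $(0,\infty)$ as $K$. Each $h_s$ is odd, with $0\le h_s\le1=h_0$ on $(0,\infty)$. Positivity of $K$ proves the equalities in (10). Since $d_t$ is nondecreasing,
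$$d_{t+1}(x)\ge d_t(x)\int_x^\infty\Delta(\phi(x),y)\,dy=d_t(x)\,P(|x+W|<\phi(x)),$$
which proves the inequality. ■

THEOREM 3.2. *Assume* (A) *and let $R=R_\beta$ with $0<\beta\le1$. For a feedback $k$ the following are equivalent.*

(i) *$k$ is a selector of* (2) *for some $f,g\in\mathcal C$.*

(ii) *$k$ is monotone and, if $\beta a\ge1$, then $k$ is unbounded and*

$$EM(z+W)<\infty\quad\text{for every }z.\tag{11}$$

(iii) *For every Lipschitz $f\in\mathcal C$ there is $g\in\mathcal C$ such that $k$ is a selector of* (2) *and is optimal for $J^\beta$.*

*Proof.* Clearly (iii) implies (i). Steps 1 and 2 show that (i) implies (ii), and Step 3 shows that (ii) implies (iii).

*Step 1. Elimination of the state cost.* Assume (i). Then $k$ is monotone by Lemma 2.3. Choose $\delta>0$ with $q(\delta)>0$, and let $f'(\delta)>0$ denote the right derivative. For $x>0$ and $z=\phi(x)$,

$$Kf'(x)\ge f'(\delta)\,P(\delta-z<W<\delta+z)\ge f'(\delta)\,q(\delta)\min(z,\delta),$$

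while

$$K1(x)=P(|W|<z)\le\min(2q(0)z,1).$$

Hence $K1\le C\,Kf'$ for a constant $C$, and so $d_t\le C\,K^tf'$ for all $t\ge1$.

*Step 2. Necessity.* By (4), equation (5) reads $w'=f'+rKw'$, with $rKw'=ap$. Iterating it and dropping the nonnegative remainder gives $\sum_{t\ge1}r^tK^tf'\le ap$. By Step 1,

$$m\le1+Cap\le1+Cw'\quad\text{on }(0,\infty).\tag{12}$$

Thus $M(x)\le|x|+Cw(x)$, and (11) follows.

If $\phi$ is unbounded, then for fixed $t$ and fixed noise $x_t\to\infty$ as $x_0\to\infty$. Hence $d_t(x)\to1$ as $x\to\infty$. Consequently, for every monotone feedback,

$$r\ge1\text{ and }\phi\text{ unbounded}\quad\Longrightarrow\quad m(x)\to\infty\text{ as }x\to\infty.\tag{13}$$

Suppose that $r\ge1$ and $k$ is bounded. Then $\phi$ is unbounded. However, $p(x)\in\partial g(k(x))$ is bounded, so $m$ is bounded by (12). This contradicts (13).

*Step 3. Sufficiency.* Assume (ii), and let $f\in\mathcal C$ have Lipschitz constant $\ell$. If $r<1$, then $m\le1/(1-r)$, so (11) holds by (A). In either case $m$ is finite and nondecreasing, and $\bar w=\ell M$ belongs to $\mathcal D$. By Lemma 3.1,

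$$\bar w'=\ell+rK\bar w'\ge f'+a(R_\beta\bar w)'\circ\phi .$$

If $k$ is bounded, then $r<1$ and the last term is bounded. Proposition 2.5(ii) now gives (iii). ■

The criterion often simplifies. For bounded $\phi$ put

$$\varrho=\lim_{t\to\infty}\big(\sup_xd_t(x)\big)^{1/t}\le1.$$

By (10) this is the spectral radius of $K$ on bounded functions.

COROLLARY 3.3. *Let $k$ be monotone.*

(a) *If $\phi$ is bounded, the conditions of Theorem 3.2 hold if and only if $\beta a\varrho<1$.*

(b) *Assume* (LC). *Unless $a=\beta=1$, the conditions of Theorem 3.2 hold if and only if*

$$\sum_{t=0}^\infty(\beta a)^td_t(x)<\infty\quad\text{for every }x>0.\tag{14}$$

*If $a=\beta=1$, they hold if and only if* (14) *holds and $k$ is unbounded.*

*Proof.* All the conditions hold when $r<1$, so let $r\ge1$. Since $m$ is nondecreasing, (11) implies (14).

(a) Here $k$ is unbounded. If $r\varrho<1$, then $m$ is bounded and (11) holds. Conversely, assume (14). Let $Z=\sup\phi$ and choose $y>0$ with $rP(|W|>y-Z)\le1/2$. The partial sums $m_n$ of the series (9) are bounded and satisfy
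$$m_n\le1+rKm_n\le1+rm(y)+\tfrac12\sup m_n.$$
Hence $m\le B:=2(1+rm(y))$. It follows that $rKm=m-1\le(1-1/B)m$, so
$$r^td_t\le(rK)^tm\le B(1-1/B)^t.$$
Thus $r\varrho<1$.

(b) Assume (14). If $\phi$ is bounded, the proof of (a) gives (11). Otherwise $Km<\infty$ shows that $\int_0^\infty m(y)\Delta(z,y)\,dy<\infty$ for every $z>0$.

By (LC), $q(0)q(s+s')\le q(s)q(s')$ for $s,s'\ge0$. Integration in $s'$ gives $P(|W|>s)\le q(s)/q(0)$. If $z$ is so large that $q(2z)\le q(0)/2$, the same inequality gives $q(y-z)\le2\Delta(z,y)$ for $y\ge z$. For such $z$,

$$EM(z+|W|)=M(z)+\int_z^\infty m(y)P(|W|>y-z)\,dy\le M(z)+\frac2{q(0)}\int_z^\infty m(y)\Delta(z,y)\,dy<\infty .$$

This implies (11).

It remains to show that $k$ is unbounded when $a>1$. If $k\le\bar k<\infty$, then $x_t\ge a^t(x_0-Y)$, where $Y=\sum_{j\ge1}a^{-j}(\bar k+|W_j|)$ is almost surely finite. For large $x$ this gives $d_t(x)\ge2P(Y<x)-1\ge1/2$ for all $t$, contrary to (14). ■

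**4. Ergodicity of the controlled process.** Theorem 3.2 yields properties shared by the selectors for all costs. Let $\operatorname{dist}$ denote the Kolmogorov distance, and let $P^t(x,\cdot)$ be the law of $x_t$ in (3) when $x_0=x$.

COROLLARY 4.1. *Let $k$ be a selector of* (2) *with $R=R_\beta$ and $\beta a\ge1$. Then* (3) *has a unique invariant probability measure $\pi$, and for every $x$*

$$\operatorname{dist}(P^t(x,\cdot),\pi)=o\big((\beta a)^{-t}\big).\tag{15}$$

*Moreover,*

$$\beta a\,P\big(|x+W|<\phi(x)\big)<1\quad\text{for every }x>0.\tag{16}$$

*Proof.* Since $P^{t+1}(0,\cdot)=EP^t(W,\cdot)$, we have
$$\operatorname{dist}(P^t(0,\cdot),P^{t+1}(0,\cdot))\le Ed_t(|W|).$$
By (11), $\sum_tr^tEd_t(|W|)=Em(|W|)\le2EM(W+1)<\infty$. Hence the distribution functions of $P^t(0,\cdot)$ converge uniformly to that of a probability measure $\pi$, and

$$r^t\operatorname{dist}(P^t(x,\cdot),\pi)\le r^td_t(|x|)+\sum_{j\ge t}r^jEd_j(|W|)\to0 .$$

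The chain is Feller, so $\pi$ is invariant. Convergence from every initial state gives uniqueness. Inequality (16) follows from (10) and $m(x)<\infty$. ■

REMARK 4.2. Let $\beta a>1$ and define $\xi$ by $P(|W|<\xi)=1/(\beta a)$. Then (16) gives $\phi(x)<x+\xi$, that is, $k(x)>(a-1)x-\xi$ for $x>0$. However expensive the control is, a selector can be inactive only where $|x|<\xi/(a-1)$. These restrictions do not appear under the hypothesis of [4, Theorem 4.1] that the zero control has finite discounted cost from every state, since that hypothesis forces $\beta a<1$.

REMARK 4.3. Kalman's condition is recovered as follows. Assume (LC) and $r\ge1$, and let $\phi(x)=\theta x$ with $0<\theta\le a$. Then
$$d_t(x)=P(|Y_t|<\theta^tx),\qquad Y_t=\sum_{j<t}\theta^jW_{j+1}.$$
For $t\ge1$ the density of $Y_t$ is even, unimodal and at most $q(0)$. By unimodality and Markov's inequality,
$$\tfrac12\min\Big(1,\frac{s}{2E|Y_t|}\Big)\le P(|Y_t|<s)\le2q(0)s.$$
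Thus $d_t(x)$ has exact order $\theta^t$ if $\theta<1$, and it is at least of order $1/t$ if $\theta\ge1$. Condition (14) becomes $\beta a\theta<1$, as for quadratic costs. In particular the base $\beta a$ in (15) cannot be increased.

The noise is essential here. If $W=0$, take any $\theta\in(0,1)$ and an exponent $j>1$ with $r\theta^{j-1}<1$. Then $w(x)=|x|^j$ solves (2), with closed loop map $\theta x$, for
$$f(x)=(1-r\theta^{j-1})|x|^j,\qquad g(u)=\beta\Big(\frac{\theta}{a-\theta}\Big)^{j-1}|u|^j.$$

**5. Long run exponential functional.** In this section $m$ and $M$ are defined with $r=a$.

THEOREM 5.1. *Assume* (A) *and* (LC).

(i) *Let $k$ be a selector of* (2) *with $R=R_e$ and costs $f,g\in\mathcal C$. Then there is $g_0\in\mathcal C$, with $g_0\le g$ on the range of $k$, such that for the costs $f,g_0$ the feedback $k$ is a selector with $R=R_1$ and is optimal for $J^1$.*

(ii) *Let $k$ be monotone with $\phi$ bounded. Then $k$ is a selector with $R=R_e$ for some costs in $\mathcal C$ if and only if $a\varrho<1$. In that case, for every Lipschitz $f\in\mathcal C$ and all sufficiently small $\gamma>0$, there is $g\in\mathcal C$ such that $k$ is a selector and is optimal for $J^e$ with the costs $\gamma f,g$.*

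(iii) *If $a\ge1$ and $Ee^{s|W|}=\infty$ for some $s>0$, then every selector with $R=R_e$ has a bounded closed loop map, so that* (ii) *describes all of them.*

*Proof.* (i) Let $w$ be the corresponding solution and $p=(R_ew)'\circ\phi$. By (5) and Lemma 2.2,

$$w'=f'+ap\ge f'+a(R_1w)'\circ\phi\quad\text{on }(0,\infty).$$

If $k$ is bounded, then so is $p$, and hence so is $(R_1w)'\circ\phi$. Proposition 2.5(ii) with $R=R_1$ gives $g_0$ and a solution $w_0\preceq w$ whose selector $k$ is optimal. On $(0,\infty)$ we have $p_0:=(R_1w_0)'\circ\phi\le p$. Since $p_0(x)\in\partial g_0(k(x))$ and $p(x)\in\partial g(k(x))$, it follows that $g_0'\le g'$ on $(0,\sup k)$. Thus $g_0\le g$ on the range of $k$.

(ii) Necessity follows from (i) and Corollary 3.3(a). Conversely, let $a\varrho<1$, so that $m\le B$ for some $B$. By rescaling $\gamma$ assume $|f'|\le1$. Put

$$Z=\sup\phi,\qquad \bar w=2\gamma M,\qquad \eta_\gamma=Ee^{2\gamma B(Z+|W|)}-1 .$$

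Then $\eta_\gamma\to0$ as $\gamma\to0$, and $\bar w\in\mathcal D$ for small $\gamma$. The denominator in (4) is at least $1$, and $\Delta(z,y)\le q(y-z)$. Hence on $(0,\infty)$

$$(R_e\bar w)'\circ\phi\le2\gamma K(me^{\bar w})\le2\gamma(Km+B\eta_\gamma).$$

Since $aKm=m-1$, for small $\gamma$ we obtain

$$\bar w'-a(R_e\bar w)'\circ\phi\ge2\gamma(1-aB\eta_\gamma)\ge\gamma f'.$$

The feedback $k$ is unbounded, so Proposition 2.5(ii) applies.

(iii) Let $w$ be a solution. Convexity and $Ee^{w(W)}<\infty$ force $w'\le s$. With $w_0\preceq w$ as in (i), inequality (12) shows that $m$ is bounded. By (13), $\phi$ is bounded. ■

REMARK 5.2. By (i), for log-concave noise and $a\ge1$ the conclusions of Corollary 4.1 with $\beta=1$ hold for the exponential functional as well. Part (iii) covers, for example, Laplace and logistic noise. For Gaussian noise and unbounded $\phi$ the theorem gives only a necessary condition.

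**6. Long run exponential functional—rare large disturbances.** Without (LC), the restriction on the rate of mixing can disappear.

THEOREM 6.1. *Let $a\ge1$ and $\varepsilon\in(0,1)$. Let $q_0$ be a density satisfying* (A), *with $\int e^{s|y|}q_0(y)\,dy<\infty$ for some $s>0$. Let $k$ be any monotone feedback with $\phi$ bounded. If $L$ is sufficiently large and the noise has density*

$$q=(1-\varepsilon)q_0+\frac{\varepsilon}{2L}1_{[-L,L]},\tag{17}$$

*then there are Lipschitz $f,g\in\mathcal C$ for which $k$ is a selector of* (2) *with $R=R_e$ and is optimal for $J^e$.*

*Proof.* The density (17) satisfies (A). Let $Z=\sup\phi$ and choose $\kappa>0$ with $\kappa Z\le s$ and $6a\kappa Z^2\le1$. Put

$$w(x)=\kappa\int_0^x\phi(y)\,dy,\qquad N(z)=Ee^{w(z+W)},\qquad F=\ln N=R_ew .$$

Then $w\in\mathcal D$, $|w'|\le\kappa Z$, $0\le w''\le\kappa a$ and $\int_{\mathbb R}w''=2\kappa Z$.

*Step 1. A bound for $F''$.* By Fubini's theorem, $N'$ is locally absolutely continuous with $N''(z)=E[((w''+w'^2)e^w)(z+W)]$. Hence

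$$F''(z)\le\frac{N''(z)}{N(z)}\le\kappa^2Z^2+\frac1{N(z)}\int w''(y)e^{w(y)}q(y-z)\,dy.\tag{18}$$

Let $0\le z\le Z$, and take $L\ge Z$ with $e^{w(L)}\ge2$. Since $(e^w)'\le\kappa Ze^w$,

$$N(z)\ge\frac\varepsilon{2L}\int_0^{L+z}e^{w(y)}dy\ge\frac{\varepsilon\,(e^{w(L+z)}-1)}{2L\kappa Z}\ge\frac{\varepsilon\,e^{w(L+z)}}{4L\kappa Z}.\tag{19}$$

The uniform part of $q$ contributes at most $\frac\varepsilon{2L}e^{w(L+z)}\cdot2\kappa Z$ to the integral in (18). By (19) this is at most $4\kappa^2Z^2N(z)$. The other part contributes at most $\kappa ae^{sZ}\int e^{s|y|}q_0(y)\,dy$, which does not depend on $L$. Since $w(L)/L\to\kappa Z>0$, (19) shows that $N\to\infty$ uniformly on $[0,Z]$ as $L\to\infty$. Thus, for large $L$ and by evenness,

$$F''<6\kappa^2Z^2\le\kappa/a\quad\text{on }[-Z,Z].$$

*Step 2. Construction of the costs.* By Step 1, $z\mapsto\kappa z-aF'(z)$ is odd and strictly increasing on $[-Z,Z]$. Therefore $f(0)=0$ and
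$$f'=\kappa\phi-aF'\circ\phi$$
define a Lipschitz function $f\in\mathcal C$, and $w$ satisfies (6) with equality. Since $k$ is unbounded, Proposition 2.5(i) gives $g\in\mathcal C$ for which $w$ solves (2) with selector $k$. By (7), $\ell:=\sup g'\le F'(Z)<\infty$.

*Step 3. Optimality.* Iterating (2) along $k$ shows that its cost is at most $\lambda$. The lower bound needs a separate argument, because (LC) is not available.

Let $V_n=T^n0$ be the minimal $n$-step cost. It is even and convex, with $0\le V_n\le w+n\lambda$. Put $\sigma_n=\lim_{x\to\infty}V_n(x)/x$ and $\delta=\sup f'>0$. By Jensen's inequality $R_eV_n\ge V_n$, so

$$V_{n+1}(x)\ge f(x)+\min_z\,[\,g(ax-z)+V_n(z)\,].\tag{20}$$

If $\sigma=0$ or $0<\sigma<\min(\ell,\sigma_n)$, then both $g$ and $V_n$ dominate $\sigma|\cdot|$ up to an additive constant. Since $a\ge1$, (20) yields
$$\sigma_{n+1}\ge\delta+\min(\ell,\sigma_n).$$
Hence $\sigma_j>\ell$ for some $j$, and $V_j(z)\ge\ell|z|-C$ for a constant $C$. Using $g(ax-z)\ge g(ax)-\ell|z|$ in (20) gives

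$$V_{j+1}(x)\ge f(x)+g(ax)-C\ge w(x)-C,$$

where the last inequality follows from (2) with $z=0$. Applying $T^n$ gives $V_{j+1+n}\ge w+n\lambda-C$. Therefore $J^e\ge\lambda$ for every strategy. ■

COROLLARY 6.2. *Let $a>1$ and $\eta\in(0,1)$. There are a noise law satisfying* (A), *within total variation distance $\eta$ of the standard Gaussian law, and costs $f,g\in\mathcal C$, such that the exponential problem has an optimal selector $k$ with bounded closed loop map and $\varrho\ge1-\eta$. If $\eta\le1-1/a$, then for this noise $k$ is not an average cost selector for any costs in $\mathcal C$.*

*Proof.* Let $q_0$ be the standard Gaussian density. Choose $y>0$ such that $q_0$ gives mass at least $1-\eta/2$ to $(-(a-1)y,(a-1)y)$. Let $\phi$ be odd, with $\phi(x)=ax$ on $[0,y]$ and $\phi(x)=ay+1-e^{y-x}$ for $x>y$. The corresponding feedback is monotone. Apply Theorem 6.1 with $\varepsilon=\eta/2$. By (10),

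$$\varrho\ge P(|y+W|<ay)\ge P(|W|<(a-1)y)\ge(1-\eta/2)^2\ge1-\eta .$$

The last assertion follows from Corollary 3.3(a). ■

**References**

[1] M. Boldrin, L. Montrucchio, *On the indeterminacy of capital accumulation paths*, J. Econom. Theory 40 (1986), 26–39.

[2] H. Cao, S. N. Cohen, L. Szpruch, *Identifiability in inverse reinforcement learning*, arXiv:2106.03498.

[3] A. M. G. Cox, D. Hobson, J. Obłój, *Utility theory front to back – inferring utility from agents' choices*, arXiv:1101.3572.

[4] T. Duncan, B. Pasik-Duncan, Ł. Stettner, *Bellman equations for scalar linear convex stochastic control problems*, Banach Center Publ. 122 (2020).

[5] L. P. Hansen, T. J. Sargent, T. D. Tallarini, *Robust permanent income and pricing*, Rev. Econom. Stud. 66 (1999), 873–907.

[6] B. Hassibi, J. Hajar, R. Ghane, *Beyond quadratic costs in LQR: Bregman divergence control*, arXiv:2505.00317.

[7] H. He, C.-F. Huang, *Consumption-portfolio policies: an inverse optimal problem*, J. Econom. Theory 62 (1994), 257–293.

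[8] R. E. Kalman, *When is a linear control system optimal?*, J. Basic Engrg. 86 (1964), 51–60.

[9] H. Kwakernaak, R. Sivan, *Linear Optimal Control Systems*, Wiley, New York, 1972.

[10] T. Lindvall, L. C. G. Rogers, *Coupling of multidimensional diffusions by reflection*, Ann. Probab. 14 (1986), 860–872.

[11] T. Mitra, G. Sorger, *Rationalizing policy functions by dynamic optimization*, Econometrica 67 (1999), 375–392.

[12] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France 93 (1965), 273–299.

[13] P. J. Moylan, B. D. O. Anderson, *Nonlinear regulator theory and an inverse optimal control problem*, IEEE Trans. Automat. Control 18 (1973), 460–465.

[14] Y. Nakano, *Inverse stochastic optimal controls*, arXiv:2005.11485.

[15] G. Ouerdane, S. Ibrahim, S. Streif, P. Osinenko, *Converse optimality for controller evaluation under information constraints*, arXiv:2610.30954.

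[16] Z. Wang, H. Zhang, A. Ringh, *Consistent inverse optimal control for discrete-time nonlinear stochastic systems*, arXiv:2511.22579.
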